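# Disentangling Utility and Engagement with One Quadratic Equation

Claude

*Autonomous unpublished manuscript*

### An Elementary Proof of Identifiability for System-2 Recommenders

**Abstract.** In the System-2 recommender model of Agarwal, Usunier, Lazaric and Nickel (2024), each session raises a user's return rate through a fast impulsive component and a slow utility-driven component. Their main theorem says that the trigger function determines both decay rates and both user embeddings. The known proof rests on Teicher's identifiability theorem for mixtures. We give a short algebraic proof that cites no result and computes all $2d+2$ parameters from $2d+2$ values of the trigger. The rates come from one quadratic equation, as in Prony's method, and the embeddings come from linear equations. For the trigger that drives the model, we need fewer hypotheses than the original. The original theorem is printed for a one-variable formula that equates session time with elapsed time. We show that this literal version is false in general, and we prove it in exactly the cases where it holds. We also deduce consistency of maximum likelihood from independent samples.

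## 1 Introduction

Engagement with a recommendation can reflect lasting value or a passing impulse, and a platform that optimizes engagement may end up serving the impulse (Kleinberg et al., 2022). Agarwal et al. (2024) propose to separate the two by watching when users return. In their model, the impulsive (*System-1*) effect of a session fades quickly and the utility-driven (*System-2*) effect fades slowly. The proposal depends on their Theorem 1, which states that the two effects can be recovered from their sum.

Their proof argues by contradiction and uses an auxiliary lemma twice. The lemma rescales the trigger to a probability density and appeals to the theorem of Teicher (1961) on mixtures. It is stated on a half-line but first applied on a bounded interval, so a continuation argument is also needed. This suggests two questions:

- *Can the parameters be computed directly, without mixture theory?*
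- *Which hypotheses does the computation need?*

Our starting point is the classical observation of de Prony (1795) that equally spaced values of a sum of two exponentials obey a second-order linear recurrence. Our contributions are as follows.

- We prove identifiability of the trigger by solving linear equations and one quadratic (Theorem 1). The proof uses no transform, derivative, induction or analytic continuation. It also drops the assumption that the feed is constant on some interval. See Section 3.
- We settle the one-variable version printed in the source. It holds, for instance, whenever each session stays on display for a positive length of time. Corollary 1 gives the exact condition, and Section 4 shows that the printed hypotheses alone do not suffice.
- We determine when the law of the arrivals is identifiable, and show that maximum likelihood is then consistent (Theorem 2).

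## 2 Preliminaries and Problem Setup

### 2.1 Temporal Point Processes

We consider one user, with arrival times $T_1<T_2<\cdots$ and an empty history at time $0$. The conditional intensity $\lambda(t)$ is the hazard rate of the next arrival given the past. The set $\mathcal H$ of arrivals in $[0,T]$ has density

$$
L(\mathcal H)=\Big(\prod_{t\in\mathcal H}\lambda(t)\Big)\exp\Big(-\int_0^T\lambda(t)\,dt\Big) \tag{1}
$$

with respect to Lebesgue measure on ordered tuples of each length (Daley and Vere-Jones, 2003, Section 7.2). Only Theorem 2 uses these notions.

### 2.2 The Recommender Model

A user who arrives at time $s$ has a session $S_s$. It is summarized by a known *session vector* $x_s\in\mathbb R^d$, written $f(\mathbf v_{S_s})$ in the source. The user has unknown embeddings $u_1$ (moreishness) and $u_2$ (utility), and unknown decay rates $\beta_1,\beta_2$. The infectivities of a session vector $x$ are

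$$
\alpha_i(x)=u_i^\top x+c_i\qquad(i=1,2),
$$

where the constants $c_i$ are known. After a lag $\tau\ge0$, the session contributes the *trigger*

$$
\kappa(x,\tau)=\alpha_1(x)\,\beta_1e^{-\beta_1\tau}+\alpha_2(x)\,\beta_2e^{-\beta_2\tau}. \tag{2}
$$

Arrivals follow the Hawkes process with base rate $\mu>0$ and intensity

$$
\lambda(t)=\mu+\sum_{T_j<t}\kappa(x_{T_j},\,t-T_j). \tag{3}
$$

This is Equation (1) of Agarwal et al. (2024).

We call $\eta=(u_1,u_2,\beta_1,\beta_2)$ *admissible* if

$$
\|u_1\|_2<1,\qquad \|u_2\|_2<1,\qquad \beta_1>\beta_2>0.
$$

These are the conditions of the original theorem, together with the model's standing convention that System-1 decays faster.

### 2.3 Goal

We want to recover $\eta$ from the trigger. In (3), the trigger involves two times: the session time and the lag. Equation (4) of the source, to which its theorem refers, uses one letter for both. Read literally, it describes only the restriction

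$$
K(t)=\kappa(x_t,t),\qquad t\ge0. \tag{4}
$$

We treat both $\kappa$ and $K$, with the same computation.

## 3 Identifiability and Consistency

**Definition 1 (Identifiability).** A parametrized family of functions or distributions is *identifiable* if different admissible parameters give different members of the family.

We use the three assumptions of the source.

**Assumption 1.** The known session vectors and constants guarantee $0\le\alpha_i(x_s)\le 1/2$ for all $s$, whatever the admissible embeddings are.

**Assumption 2.** The schedule $s\mapsto x_s$ is deterministic and does not depend on the arrivals.

As in the original proof, the schedule is held fixed when parameters are compared. It may take infinitely many values.

**Assumption 3.** (a) The session vectors span $\mathbb R^d$. (b) The schedule is constant on an interval $I$ of positive length.

These assumptions make both infectivities positive. Assumption 1 holds for every $u_i$ in the open unit ball, so $c_i\ge\|x_s\|_2$ for all $s$. Some $x_s$ is nonzero by Assumption 3(a), so $c_i>0$. By Cauchy–Schwarz,

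$$
\alpha_i(x_s)\ge c_i\,(1-\|u_i\|_2)>0. \tag{5}
$$

**Theorem 1.** *Under Assumptions 1, 2 and 3(a), the trigger $\kappa$ is identifiable. More precisely, let $\xi_0$ be any session vector, and let $\xi_1,\dots,\xi_d$ be session vectors forming a basis.*

1. *The values of $\kappa(\xi_0,\cdot)$ at four equally spaced lags determine $\beta_1$ and $\beta_2$.*
2. *Given the rates, the values of each $\kappa(\xi_j,\cdot)$, $1\le j\le d$, at two distinct lags determine $u_1$ and $u_2$. The lags may depend on $j$.*

*Proof.* 1. Let the lags be $\tau+kh$, with $h>0$ and $k=0,1,2,3$. By (2) and (5), the four values have the form

$$
y_k=Az^k+Bw^k,\qquad A,B>0,\qquad z=e^{-\beta_1h}<w=e^{-\beta_2h}.
$$

Put $p=z+w$ and $q=zw$. Both $z$ and $w$ satisfy $r^2=pr-q$, so

$$
y_2=p\,y_1-q\,y_0,\qquad y_3=p\,y_2-q\,y_1. \tag{6}
$$

This linear system for $(p,q)$ has determinant

$$
y_0y_2-y_1^2=AB(w-z)^2>0.
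$$

Hence the four values determine $p$ and $q$. The smaller root of $r^2-pr+q$ gives $\beta_1$, and the larger root gives $\beta_2$.

2. By (2),

$$
e^{\beta_2\tau}\kappa(\xi_j,\tau)=\beta_2\alpha_2(\xi_j)+\beta_1\alpha_1(\xi_j)\,e^{-(\beta_1-\beta_2)\tau}.
$$

This is a straight line in the variable $e^{-(\beta_1-\beta_2)\tau}$. Two distinct lags give two distinct points on it, and so determine its slope and intercept. We therefore know $u_i^\top\xi_j=\alpha_i(\xi_j)-c_i$ for every basis vector $\xi_j$, which determines $u_i$. ∎

Since Theorem 1 needs so few values, it also applies to the restriction $K$.

**Corollary 1.** *Under Assumptions 1, 2 and 3, the function $K$ always determines $\beta_1$ and $\beta_2$. Moreover:*

1. *$K$ is identifiable if the session vectors that occur at two or more times span $\mathbb R^d$.*
2. *In general, $K(\cdot\,;\eta)$ determines $\eta$ if and only if the vectors*
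$$
m_t=\big(\beta_1e^{-\beta_1t}x_t,\ \beta_2e^{-\beta_2t}x_t\big),\qquad t\ge0,
$$
*span $\mathbb R^{2d}$.*

*Proof.* Four equally spaced times in $I$ supply the values for part 1 of Theorem 1. A vector that occurs at two times supplies the two values for part 2, which proves the first claim.

For the second claim, fix the rates. Then $K(t)$ equals $(u_1,u_2)^\top m_t$ plus a known term. If the $m_t$ span, these numbers determine $(u_1,u_2)$. Otherwise, a small nonzero perturbation orthogonal to all $m_t$ preserves both admissibility and $K$. ∎

If every session stays on display for a positive length of time, the condition in the first claim is just Assumption 3(a). The printed theorem then holds with no further hypothesis. In that case it suffices to know $K$ almost everywhere, because $K$ is continuous on $I$ and the remaining times can be chosen outside any null set.

We now turn to estimation. Let $\theta=(\mu,\eta)$, and let $P_\theta$ be the law of the arrivals in $[0,T]$ under a measurable schedule. A *sample* is one draw from $P_\theta$.

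**Definition 2 (Consistency).** An estimator based on $k$ independent samples from $P_\theta$ is *consistent* if it converges to $\theta$ in probability as $k\to\infty$.

A session offered only on a null set of times is almost surely never seen. We therefore say that the schedule *spans essentially* if $\{x_s:s\in[0,T]\setminus Z\}$ spans $\mathbb R^d$ for every null set $Z$.

**Theorem 2.** *Under Assumptions 1, 2 and 3(a), the family $\{P_\theta\}$ is identifiable if and only if the schedule spans essentially. In that case, maximum likelihood is consistent over any compact set*

$$
\Theta\subset\{\mu>0,\ \|u_1\|_2\le1,\ \|u_2\|_2\le1,\ \beta_1\ge\beta_2\ge0\}
$$

*that contains the true, admissible parameter.*

*Proof.* Suppose the schedule does not span essentially. Then some $v\ne0$ is orthogonal to $x_s$ for almost every $s\in[0,T]$. Adding a small multiple of $v$ to $u_1$ leaves (1) unchanged almost everywhere, so identifiability fails.

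Now suppose it spans essentially, and let $P_\theta=P_{\theta'}$. The probability of no arrival is $e^{-\mu T}$, so $\mu=\mu'$. The first arrival has a positive density on $(0,T)$, and for $0<\tau<T-s$,

$$
P_\theta(T_2>s+\tau\mid T_1=s)=\exp\Big(-\mu\tau-\int_0^\tau\kappa(x_s,r)\,dr\Big).
$$

For $s$ outside one null set, these expressions agree under $\theta$ and $\theta'$ at every rational $\tau\in(0,T-s)$. By continuity they agree on that whole interval, and differentiating shows that the two triggers $\kappa(x_s,\cdot)$ agree there. These $x_s$ contain a basis, so Theorem 1 gives $\eta=\eta'$.

This argument needs only $\theta$ to be admissible, and $\theta'$ may be any point of $\Theta$. Indeed, the pair $(p',q')$ of $\theta'$ solves the same nonsingular system (6). So the rates agree, and part 2 of Theorem 1 applies unchanged.

For consistency we use the standard theorem for i.i.d. data (Newey and McFadden, 1994, Theorem 2.5). It states that the maximum likelihood estimator is consistent when:

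- $\Theta$ is compact and contains the true parameter;
- no other point of $\Theta$ gives the true law;
- the log-density is almost surely continuous in the parameter;
- the supremum over $\Theta$ of the absolute log-density is integrable under the true law.

The first condition is assumed and the second was just proved. The third follows from (1)–(3), since $\lambda\ge\mu>0$. The fourth is Lemma 1 in the Appendix. ∎

## 4 Examples

All examples take $c_1=c_2=1/4$ and $\|x_s\|_2\le1/4$. This corresponds to the link function used in the source, and it guarantees Assumption 1.

### 4.1 Recovering the rates from four values

Suppose that at the lags $k\log2$, $k=0,1,2,3$, one session has trigger values

$$
\frac{13}{8},\qquad\frac5{32},\qquad\frac{19}{512},\qquad\frac{131}{8192}.
$$

System (6) gives $p=9/16$ and $q=1/32$. The roots are $1/16$ and $1/2$, so $\beta_1=4$ and $\beta_2=1$. The first two values then give $\alpha_1=3/8$ and $\alpha_2=1/8$.

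### 4.2 Effect of equating session time and lag

Assumptions 1–3 alone do not make $K$ identifiable. Let $e_j$ denote the standard basis vectors. Take $d=2$ and $(\beta_1,\beta_2)=(2,1)$, and let $x_t=e_1/4$ for all $t$ except $x_{\log2}=e_2/4$. All three assumptions hold.

For $|\rho|<1$, set $u_1=\rho e_2$ and $u_2=-\rho e_2$. The number $\rho$ can enter $K$ only at $t=\log 2$, where it contributes

$$
\tfrac\rho4\,(2e^{-2t}-e^{-t})=0.
$$

All these admissible parameters therefore give the same $K$ at every time.

The failure persists if null sets are ignored. Take $d=3$ and the same rates, and let

$$
x_t=e_3/4\quad(t\le1),\qquad x_t=(e_1-2e^{-t}e_2)/8\quad(t>1).
$$

These vectors span $\mathbb R^3$ after any null set of times is removed. Set $u_1=\rho e_1$ and $u_2=\rho e_2$. The contribution of $\rho$ is zero for $t\le1$, and for $t>1$ it is $\frac\rho8(2e^{-2t}-2e^{-2t})=0$.

The step that fails in the original proof is the inference from $a(t)^\top x_t=0$ for all $t$ to $a(t)=0$. Spanning justifies this for a constant vector $a$, but the vector there varies with $t$. Theorem 1 avoids the problem by holding the session fixed while the lag varies.

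## 5 Discussion

**Number of Values.** The $2d+2$ values in Theorem 1 match the number of unknowns. The lags can all lie in an arbitrarily short window, so the tail of the trigger is never needed.

**Unit-Norm Embeddings.** The proof of Theorem 1 uses the strict norm bounds only to obtain one session with both infectivities positive. If $\|u_i\|_2=1$, the equality case of Cauchy–Schwarz shows that $\alpha_i$ can vanish only at the session vector $-c_iu_i$. When $d\ge3$, some basis vector avoids both exceptional points and can serve as $\xi_0$. The trigger is then identifiable on the closed unit ball, which covers the unit-norm embeddings in the experiments of the source.

## 6 Limitations

**Close Decay Rates.** The determinant of (6) tends to zero as the rates approach each other. The formulas prove uniqueness, but we do not propose them as an estimator for noisy data.

**A Single Long Trajectory.** Theorem 2 concerns independent samples. Assumptions 1–3 cannot give consistency from one trajectory as $T\to\infty$. To see this, let $x_s=e_2/4$ on $[0,1]$ and $x_s=e_1/4$ afterwards. With probability $e^{-\mu}$ there is no arrival in $[0,1]$. On that event, the law of the entire trajectory does not depend on the second coordinates of the embeddings.

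## 7 Related Work

The model and the identifiability statement are due to Agarwal et al. (2024), who build on the dual-system account of engagement by Kleinberg et al. (2022). We keep their order of recovery, with rates first and embeddings second. Theirs is the only earlier proof of the theorem that we know. Yu and Zhou (2026, Proposition 3) study identifiability of several decay rates in a related recommender model, and also rely on mixture theory, through Teicher (1963).

Part 1 of Theorem 1 is the two-term case of the method of de Prony (1795); see Keller and Plonka (2020, Section 1.1) for a modern account. We claim no novelty for that computation. Our contribution is to use it in place of the mixture argument and to determine the exact scope of the theorem. One could instead compare two parameter vectors using the linear independence of up to four exponentials. That route needs a separate lemma, proved by Rolle's theorem, a Vandermonde determinant or limits at infinity. Here the $2\times2$ determinant in (6) suffices.

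Guo et al. (2018) prove consistency of maximum likelihood for stationary Hawkes processes whose trigger depends only on the lag, and the source invokes their results. We do not use them, because a time-varying schedule need not give a stationary process. Reading parameters from the first arrivals, as in Theorem 2, is a known device. Versions of it appear in Sulem et al. (2021) and, for marked processes with single-exponential kernels, in Bonnet et al. (2024, Proposition 2.2).

## 8 Conclusion

The two components of the System-2 trigger can be separated by elementary algebra. Four values for one session give the decay rates, and two values for each of $d$ linearly independent sessions give the embeddings. The same computation decides when the printed one-variable statement holds and when the arrival law is identifiable. We leave open the case of schedules that adapt to past arrivals.

## Appendix A: An Additional Lemma on Consistency

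This lemma is used only in Theorem 2.

**Lemma 1.** *For $\Theta$ as in Theorem 2, $\ \mathbb E\sup_{\theta\in\Theta}|\log L_\theta(\mathcal H)|<\infty$ under the true law.*

*Proof.* Let $N_t$ count the arrivals in $[0,t]$. The bounds in Assumption 1 extend to the closed unit ball by continuity. Since $\Theta$ is compact, there is $C\ge1$ such that

$$
C^{-1}\le\lambda_\theta(t)\le C(1+N_{t-})\qquad\text{for all }\theta\in\Theta,\ t\le T.
$$

By (1),

$$
\sup_{\theta\in\Theta}|\log L_\theta|\le N_T\log\big(C(1+N_T)\big)+CT(1+N_T)\le C(1+T)(1+N_T)^2.
$$

It remains to bound the second moment of $N_T$. Put $g_n(t)=\mathbb E(1+N_{t\wedge T_n})^2$, which is at most $(n+1)^2$. An arrival at time $s$ increases $(1+N)^2$ by $2N_{s-}+3\le3(1+N_{s-})$. By the defining property of the intensity,

$$
g_n(t)=1+\mathbb E\int_0^{t\wedge T_n}(2N_{s-}+3)\,\lambda(s)\,ds\le1+3C\int_0^tg_n(s)\,ds.
$$

Grönwall's inequality gives $g_n(T)\le e^{3CT}$. Letting $n\to\infty$, monotone convergence gives $\mathbb E(1+N_T)^2\le e^{3CT}$. ∎
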